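# Frequency Decoding and Agnostic Learning of Neural Networks with Queries beyond Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Label queries are known to speed up agnostic learning of neural networks under Gaussian inputs. Existing guarantees, however, are exponential in $1/\epsilon$ even for one ReLU, and they do not extend to general dependent inputs. We remove both restrictions. Our main tool is a Goldreich–Levin theorem for Gaussian space: in polynomial time, it locates every frequency with correlation at least $\tau$ to Euclidean distance $O(\sqrt{\log(1/\tau)})$. This resolution is optimal and independent of the dimension. The decoder adds Gaussian noise to a power spectrum and reads the frequency from the score of the result. Applying it along short Langevin trajectories, we obtain quasi-polynomial agnostic learners under every sub-Gaussian distribution with a known Lipschitz score and bounded condition number. The same holds for every sub-Gaussian distribution smoothed by a constant amount of Gaussian noise, given unsmoothed samples. Neither result assumes independence or log-concavity. The learners reach error $\mathrm{OPT}+\epsilon$ against norm-bounded two-layer networks of any width, and against multi-index models of fixed order. Under Gaussian inputs they run in polynomial time, which resolves a question of Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis for these classes.

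## 1 Introduction

A learner can often choose the inputs whose labels it observes. This happens in surrogate modeling, distillation, and model extraction (Tramèr et al., 2016). When the labels come exactly from a shallow ReLU network, queries lead to efficient algorithms (Chen et al., 2021; Daniely & Granot, 2023). In the *agnostic* setting, the labels are arbitrary, and the learner must predict within $\epsilon$ of the best network in a given class.

With random examples, the standard agnostic algorithm is polynomial regression (Kalai et al., 2008). Under the Gaussian distribution on $\mathbb R^d$ it takes time $d^{\mathrm{poly}(1/\epsilon)}$. Statistical-query and cryptographic lower bounds indicate that this is necessary for a single ReLU (Diakonikolas et al., 2021; 2023). Diakonikolas et al. (2024) showed that queries reduce the time to $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$ for ReLUs and, more generally, for regular functions of a few linear projections.

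Two gaps remain. The first is the dependence on $\epsilon$. Diakonikolas et al. (2024) gave evidence that *proper* learners cannot run in polynomial time, and left a lower bound for general learners as an open problem. The second is the input distribution. Their analysis is specific to Gaussian space, while in the distribution-free setting queries do not help at all (Feldman, 2009). This leads to two questions.

*Does agnostic learning of neural networks with queries require time exponential in $1/\epsilon$?*

*Does the benefit of queries survive when the input coordinates are dependent?*

We answer no to the first question and yes to the second. Polynomial regression is slow because high frequencies require high degree. We use queries to locate the relevant frequencies approximately. After shifting them to the origin, a low-degree polynomial suffices. We prove three results.

- **Gaussian frequency decoding (Theorem 4.1).** For an arbitrary bounded function, we locate all frequencies of correlation at least $\tau$ to distance $7\sqrt{\log(2/\tau)}$ in polynomial time. No sparsity, separation, or noise condition is imposed.

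- **Decoding under dependent inputs (Theorem 5.1).** We extend frequency decoding to Gaussian-smoothed distributions and to distributions with a Lipschitz score.

- **Agnostic learning (Theorem 5.2 and Corollary 5.3).** For two-layer networks of norm $\Gamma$ and any width, we reach excess error $\epsilon$ in time $\mathrm{poly}(d,\Gamma,1/\epsilon)$ under Gaussian inputs. Under the two dependent models, the time is quasi-polynomial when the condition number is bounded.

## 2 Related Work

**Agnostic learning.** Gopalan et al. (2008) used Fourier queries to learn decision trees agnostically on the uniform cube. The closest work to ours is Diakonikolas et al. (2024), which estimates smoothed gradients, reduces the dimension, and then runs polynomial regression. For non-Gaussian inputs, Chandrasekaran et al. (2024) and Koehler & Wu (2025) analyze polynomial regression against a smoothed benchmark. Their degree is polynomial in the inverse smoothing level, and hence in $1/\epsilon$ when one competes with the original class. Diakonikolas et al. (2026) obtain error $(1+c)\mathrm{OPT}+\epsilon$ from random examples under distributions that are smooth relative to the Gaussian. We use queries and compete with $\mathrm{OPT}$ itself.

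**Finding heavy frequencies.** On finite abelian groups, large Fourier coefficients can be found efficiently (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993; Akavia et al., 2003). These methods rely on orthogonality of the characters, which fails in Gaussian space. For continuous frequencies, the algorithm of Jin et al. (2023) has cost exponential in $d$. The polynomial-time methods of Huang & Kakade (2015) and Liu (2025) assume a structured signal with small pointwise noise.

**Techniques from earlier work.** Our compression step is a query version of the tensor-train sweep (Oseledets, 2011; Cramer et al., 2010). Its use for improper agnostic learning follows Bakshi et al. (2025), who treat quantum states. The decoder has the form of Tweedie's formula (Efron, 2011), and its analysis uses the dissipation of divergences under heat flow (see Chen et al., 2022). We also use the Girsanov analysis of Langevin discretization (Dalalyan, 2017) and the passage from small residual correlations to small loss (Hébert-Johnson et al., 2018; Gopalan et al., 2023). The new steps are decoding a power spectrum through its score and refining the decoded frequencies along Langevin trajectories.

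## 3 Queries, Input Distributions, and Comparator Classes

### 3.1 Agnostic Learning with Queries

Let $\mu$ be a distribution on $\mathbb R^d$, with $d\ge2$, and let $f:\mathbb R^d\to[-1,1]$ be any measurable label function. The learner may evaluate $f$ at points of its choice. It returns a hypothesis $h$ that can be evaluated without further access to $f$ or $\mu$. The hypothesis need not belong to the comparator class.

Running time is the expected number of oracle calls and real arithmetic operations. Elementary functions, uniform and Gaussian draws, and eigendecompositions are available as primitives. All implicit constants are absolute.

### 3.2 Input Distributions

Write $\gamma=\mathsf N(0,I_d)$, and let $|\cdot|$ be the Euclidean norm. A random vector $V$ is *$K$-sub-Gaussian* if $\mathbb E e^{\lambda\cdot V}\le e^{K^2|\lambda|^2/2}$ for all $\lambda$.

**Assumption 3.1** (*Input models*). The distribution $\mu$ is $1$-sub-Gaussian, and one of the following holds for a known condition number $\kappa\ge1$.

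- **(G)** $\mu=\gamma$ and $\kappa=1$.
- **(S)** $\mu=\nu*\mathsf N(0,\kappa^{-1}I)$, and the learner can sample from the otherwise unknown distribution $\nu$.
- **(L)** $\mu$ has a positive density whose score $s=\nabla\log\mu$ is $\kappa$-Lipschitz. The learner can sample from $\mu$ and evaluate $s$.

Model (L) contains every centered density with $I\preceq-\nabla^2\log\mu\preceq\kappa I$. Both (S) and (L) also contain multimodal distributions. No mixing condition is assumed.

### 3.3 Heavy Frequencies and Comparators

For $F:\mathbb R^d\to\mathbb C$ with $|F|\le1$, define

$$\mathrm{Heavy}_\mu(F;\tau,R)=\big\{\xi:\ |\xi|\le R,\ \ |\mathbb E_\mu F(X)e^{-i\xi\cdot X}|\ge\tau\big\}.$$

In the spirit of Barron (1993), we measure a comparator by its Fourier mass. Let $\mathcal C(B,R,\epsilon)$ consist of the real functions $g$ for which

$$\mathbb E_\mu\Big|g(X)-\int_{|\xi|\le R}e^{i\xi\cdot X}\,\mathrm d\pi(\xi)\Big|\le\epsilon/8 \tag{3.1}$$

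for some complex measure $\pi$ of total variation at most $B$. Throughout, $B,R\ge1$ and $\epsilon,\tau,\delta\in(0,1/2]$.

## 4 Scores of the Power Spectrum Locate Heavy Frequencies

We begin with Gaussian inputs. The following algorithm will also serve as a subroutine for the other two models.

**Theorem 4.1** (Gaussian frequency decoding)**.** Given queries to $F:\mathbb R^d\to\mathbb C$ with $|F|\le1$, one can compute a list of $O(\tau^{-2}\log(1/(\tau\delta)))$ vectors in time $\mathrm{poly}(d,R,1/\tau,1/\delta)$. With probability at least $1-\delta$, every $\xi\in\mathrm{Heavy}_\gamma(F;\tau,R)$ lies within distance

$$7\sqrt{\log(2/\tau)}$$

of a vector in the list.

Appendix A contains the proof.

**The resolution is optimal.** Take $F\equiv1$ and $R\ge\sqrt{2\log(1/\tau)}$. The heavy frequencies form the ball of radius $\sqrt{2\log(1/\tau)}$. By comparing volumes, a list with resolution $\sqrt{\log(1/\tau)}$ needs at least $2^{d/2}$ vectors.

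**How the decoder works.** Multiply $e^{i\xi\cdot z}$ by the square root of the Gaussian density. The power spectrum of the result is $\mathsf N(\xi,I/4)$. A function correlated with $e^{i\xi\cdot z}$ therefore has a power spectrum $p$ that overlaps this Gaussian. A sample from $p$ is a poor estimate, because even a sample from $\mathsf N(\xi,I/4)$ lies about $\sqrt d/2$ from $\xi$. Instead, we draw $t$ uniformly from $(0,1)$, draw $\omega$ from $p_t=p*\mathsf N(0,tI)$, and return

$$\widehat\xi=\omega+(t+\tfrac14)\nabla\log p_t(\omega). \tag{4.1}$$

For an exactly Gaussian spectrum, this equals $\xi$. In general, the error is proportional to a difference of two scores, and the overlap controls its integral over $t$. We first compress $F$ so that the score can be computed exactly.

**Comparison with list-decodable estimation.** Recovering $\xi$ from samples of $p$ includes list-decodable Gaussian mean estimation. At this resolution, that problem has a quasi-polynomial algorithm and a superpolynomial statistical-query lower bound (Diakonikolas et al., 2018). The decoder avoids the lower bound because it evaluates the score.

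## 5 Decoding and Learning beyond Product Distributions

Section 5.1 transfers the decoder to dependent inputs. Section 5.2 turns decoded frequencies into predictors.

### 5.1 Frequency Decoding under Dependent Inputs

**Theorem 5.1** (Decoding under dependent inputs)**.** Given queries to $F$ with $|F|\le1$, one can compute a list with the following property. Each fixed $\xi\in\mathrm{Heavy}_\mu(F;\tau,R)$ is within distance $\rho$ of the list with probability at least $1/2$, where:

- under (S), $\rho=7\sqrt{\kappa\log(4/\tau)}$ and the time is $\mathrm{poly}(d,R,1/\tau)$;
- under (L), $\rho=686\log(5d)\sqrt{\kappa\log(8/\tau)}$ and the time is $\mathrm{poly}(R)\,d^{O(\log(1/\tau)\log\log(16R))}$.

We prove this in Appendix B.

**Frequencies transfer between regions.** Under (S), the input law is a mixture of Gaussian components, possibly exponentially many and far apart. A predictor fitted on one component need not say anything about the others. A heavy frequency, however, is visible on a noticeable fraction of the components. It can be decoded on one of them and then used everywhere.

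**Langevin trajectories supply Gaussian structure.** Under (L), no Gaussian mixture is available. Yet a Langevin trajectory of duration $\sigma^2$ has a Gaussian displacement of scale $\sigma$, while its drift has scale only $\sigma^2\sqrt\kappa$ in each direction. We expand the effect of the drift and decode the Gaussian part. A better frequency estimate permits a longer trajectory, which in turn gives a better estimate.

### 5.2 Agnostic Learning

**Theorem 5.2** (Agnostic learning with queries)**.** Suppose Assumption 3.1 holds. There is a learner that, with probability at least $9/10$, returns $h:\mathbb R^d\to[-1,1]$ such that

$$\mathbb E_\mu(f-h)^2\le\mathbb E_\mu(f-g)^2+\epsilon\qquad\text{for all }g\in\mathcal C(B,R,\epsilon). \tag{5.1}$$

If $f$ and $g$ take values in $\{\pm1\}$, then also $\mu(\mathrm{sign}\,h\ne f)\le\mu(g\ne f)+\epsilon$. With $\Lambda=\log(B/\epsilon)$, the time to compute and to evaluate $h$ is

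$$\begin{cases}\mathrm{poly}(d,R,B,1/\epsilon)&\text{under (G)},\\ \mathrm{poly}(R)\,d^{O(\kappa\Lambda)}&\text{under (S)},\\ \mathrm{poly}(R)\,d^{O(\Lambda(\kappa\log^2d+\log\log(16R)))}&\text{under (L)}.\end{cases} \tag{5.2}$$

**Corollary 5.3.** Let $\Gamma\ge1$, and consider the following classes.

1. Two-layer networks $\sum_ja_j\phi_j(w_j\cdot x)$ of any width. Here $\sum_j|a_j|\le\Gamma$, $|w_j|\le1$, and each $\phi_j$ is $1$-Lipschitz with $|\phi_j(0)|\le1$. For this class, set $r=1$.
2. Multi-index models $\phi(Ux)$. Here $U\in\mathbb R^{r\times d}$, $\|U\|_{\rm op}\le1$, and $\phi$ is $\Gamma$-Lipschitz with $|\phi(0)|\le\Gamma$.
3. Arbitrary Boolean functions of $r$ halfspaces. For this class, set $\Gamma=\kappa$.

Put $\Lambda=r\log(2r\Gamma/\epsilon)$. Each class is agnostically learnable with queries to excess error $\epsilon$ in the following time.

| Input model | Running time |
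|---|---|
| (G) | $\mathrm{poly}(d)\,(r\Gamma/\epsilon)^{O(r)}$ |
| (S) | $d^{O(\kappa\Lambda)}$ |
| (L) | $d^{O(\Lambda(\kappa\log^2d+\log\Lambda))}$ |

Both statements are proved in Appendix C.

**The Gaussian case.** For ReLUs, Lipschitz single-index models, and two-layer networks of polynomial norm, the time is polynomial in all parameters. Thus the lower bound for improper learners sought by Diakonikolas et al. (2024) does not exist for these classes. Labels with a bounded fourth moment are also covered, by clipping at a polynomial level and rescaling.

**The dependent case.** Suppose $r$ and $\kappa$ are bounded and $\Gamma,1/\epsilon\le\mathrm{poly}(d)$. The time is then $\exp(O(\log^2d))$ under (S) and $\exp(O(\log^4d))$ under (L). In this regime, polynomial regression gives only $\exp(\mathrm{poly}(d))$. We know of no earlier quasi-polynomial $\mathrm{OPT}+\epsilon$ guarantee even for one ReLU or one halfspace under general well-conditioned log-concave inputs.

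## 6 Conclusion

Heavy frequencies can be decoded from the score of a noisy power spectrum, at a resolution that does not depend on the dimension. This gives polynomial-time agnostic query learning of two-layer networks under Gaussian inputs, and quasi-polynomial learning under broad classes of dependent inputs. Our guarantees beyond the Gaussian require either unsmoothed samples or the input score. We do not know whether this access can be removed, or whether polynomial time is possible under (L).

## A Proof of Theorem 4.1

In this appendix, norms of functions and the inner product $\langle F,G\rangle=\mathbb E F\overline G$ refer to the standard Gaussian measure. Write $u_\xi(z)=e^{i\xi\cdot z}$. The argument has four parts.

- Step 1 compresses $F$ while preserving its heavy frequencies.
- Step 2 analyzes the estimator (4.1).
- Step 3 implements this estimator for the compressed function.
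- Step 4 covers all heavy frequencies with one list.

**• Step 1: compress the function.**

Set $\eta=\tau/(16d)$ and $n=\lceil R^2/\eta^2\rceil$. Let $\mathcal W$ be the complex span of the orthonormal univariate Hermite polynomials $H_0,\dots,H_n$.

**Lemma A.1.** In time $\mathrm{poly}(d,R,1/\tau,1/\delta)$ one can compute a unit-norm function

$$G(z)=A_1(z_1)A_2(z_2)\cdots A_d(z_d), \tag{A.1}$$

where each $A_j$ is a matrix with at most $\eta^{-2}$ rows and columns and with entries in $\mathcal W$. With probability at least $1-\delta$, every $\xi\in\mathrm{Heavy}_\gamma(F;\tau,R)$ satisfies $|\langle G,u_\xi\rangle|\ge\tau/2$. On the same event, $|\langle F,G\rangle|\ge\tau/2$ if a heavy frequency exists.

*Proof.* ⋆ *Construct the subspaces.* We build spaces $S_j$ of functions of the first $j$ coordinates, starting from $S_0=\mathbb C$. Define

$$(T_ja)(y)=\mathbb E_Z\big[\overline{F(Z,y)}\,a(Z)\big],\qquad Z\sim\mathsf N(0,I_j),\quad y\in\mathbb R^{d-j}.$$

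The Hilbert–Schmidt norm of $T_j$ is $\|F\|\le1$. Let $(a_k)$ be the orthonormal product basis of $S_{j-1}\otimes\mathcal W$. The compression of $T_j^*T_j$ to this space has entries

$$M_{kl}=\mathbb E\big[F(Z,Y)\overline{a_k(Z)}\ \overline{F(Z',Y)}a_l(Z')\big],$$

where $Z,Z',Y$ are independent standard Gaussians. The variable in brackets costs two queries and has second moment at most one. By Chebyshev's inequality, polynomially many samples give a Hermitian $\widehat M$ with $\|\widehat M-M\|_{\rm op}\le\eta^2$, except with probability $\delta/(2d)$.

Let $S_j$ be spanned by the eigenvectors of $\widehat M$ with eigenvalue above $2\eta^2$. Let $D_j$ be its orthogonal complement in $S_{j-1}\otimes\mathcal W$. The quadratic form of $M$ is at least $\eta^2$ on unit vectors of $S_j$, and $\operatorname{tr}M\le1$. Therefore

$$\dim S_j\le\eta^{-2},\qquad \|T_ja\|\le\sqrt3\,\eta\|a\|\quad\text{for }a\in D_j. \tag{A.2}$$

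Let $P_S$ denote orthogonal projection onto $S$. Estimate the coefficients of $P_{S_d}F$ by sampling. This gives $G_0\in S_d$ with $\|G_0-P_{S_d}F\|\le\eta$, except with probability $\delta/2$. Return $G=G_0/\|G_0\|$. If $G_0=0$ or a dimension bound in (A.2) fails, stop and return $G=1$. Expressing each basis in terms of the preceding one gives the form (A.1).

⋆ *Bound the change in each Fourier coefficient.* Fix $|\xi|\le R$ and put $e_j(z_j)=e^{i\xi_jz_j}$. The Hermite expansion is

$$e^{i\theta z}=e^{-\theta^2/2}\sum_{a\ge0}\frac{(i\theta)^a}{\sqrt{a!}}H_a(z).$$

The squared moduli of its coefficients form a Poisson distribution with mean $\theta^2$. Markov's inequality gives $\|e_j-P_{\mathcal W}e_j\|\le\eta$.

Let $v_0=1$ and $v_j=P_{S_j}(e_1\cdots e_j)$. Since $S_j\subseteq S_{j-1}\otimes\mathcal W$, we also have $v_j=P_{S_j}(v_{j-1}P_{\mathcal W}e_j)$. Hence

$$v_{j-1}e_j-v_j=v_{j-1}(e_j-P_{\mathcal W}e_j)+w_j,\qquad w_j\in D_j,\quad\|w_j\|\le1.$$

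By (A.2) and Cauchy–Schwarz,

$$|\langle F,(v_{j-1}e_j-v_j)e_{j+1}\cdots e_d\rangle|\le\eta+\sqrt3\,\eta\le3\eta.$$

Sum over $j$ and use $\langle F,v_d\rangle=\langle P_{S_d}F,u_\xi\rangle$. This gives

$$|\langle F-G_0,u_\xi\rangle|\le3d\eta+\eta\le\tau/4.$$

If $\xi$ is heavy, then $3\tau/4\le|\langle G_0,u_\xi\rangle|\le\|G_0\|\le1+\eta$. Thus $|\langle G,u_\xi\rangle|\ge\tau/2$. Moreover, $|\langle F,G\rangle|=|\langle P_{S_d}F,G\rangle|\ge\|G_0\|-\eta\ge\tau/2$. □

**• Step 2: decode a Gaussian from the score.**

**Lemma A.2.** Let $p$ be a probability density on $\mathbb R^d$, and let $q$ be the density of $\mathsf N(\xi,I/4)$. Suppose $\int\sqrt{pq}\ge\alpha$, where $\alpha\in(0,1)$. Then the estimator (4.1) satisfies

$$\Pr\big\{|\widehat\xi-\xi|\le5\sqrt{\log(1/\alpha)}\big\}\ge\alpha^2/4.$$

*Proof.* Let $q_t=q*\mathsf N(0,tI)$, and define

$$m_t=\sqrt{p_tq_t},\qquad A(t)=\int m_t,\qquad D_t=\nabla\log p_t-\nabla\log q_t.$$

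Cauchy–Schwarz gives $m_t\ge\sqrt{pq}*\mathsf N(0,tI)$, so $\alpha\le A(t)\le1$. For $t>0$, both densities are smooth positive solutions of $\partial_tv=\frac12\Delta v$. Direct differentiation gives

$$\partial_tm_t-\tfrac12\Delta m_t=\tfrac18m_t|D_t|^2.$$

Integrate over $[t_0,t_1]\subset(0,1]$ against $\chi(\omega/b)$, where $\chi$ is a smooth, compactly supported, radially decreasing cutoff with $\chi(0)=1$. After integration by parts, the Laplacian term is $O(b^{-2})$, since $\int m_t\le1$. Letting $b\to\infty$, monotone convergence gives

$$A(t_1)-A(t_0)=\frac18\int_{t_0}^{t_1}\!\!\int m_t|D_t|^2\,\mathrm d\omega\,\mathrm dt.$$

Thus $A$ is locally absolutely continuous. Integrating $(\log A)'$, we obtain

$$\int_0^1\!\!\int|D_t|^2\,\frac{m_t}{A(t)}\,\mathrm d\omega\,\mathrm dt\le8\log(1/\alpha). \tag{A.3}$$

The function $m_t(\omega)/A(t)$ is a probability density on $(0,1)\times\mathbb R^d$. By Markov's inequality, it gives mass at least $1/2$ to

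$$E=\{(t,\omega):|D_t(\omega)|^2\le16\log(1/\alpha)\}.$$

Consequently,

$$\frac\alpha2\le\iint_E\sqrt{p_tq_t}\le\Big(\iint_Ep_t\Big)^{1/2}.$$

The sampled pair $(t,\omega)$ therefore belongs to $E$ with probability at least $\alpha^2/4$. Finally, $\nabla\log q_t(\omega)=-(\omega-\xi)/(t+\frac14)$, so $\widehat\xi-\xi=(t+\frac14)D_t(\omega)$. On $E$, its norm is at most $5\sqrt{\log(1/\alpha)}$. □

**• Step 3: compute with the power spectrum.**

Let $\varphi$ be the standard Gaussian density, and let $\mathcal FG$ be the unitary Fourier transform of $G\sqrt\varphi$. The map $\mathcal F$ is an isometry from $L^2(\gamma)$ to $L^2(\mathbb R^d)$ and acts separately on each coordinate. Hence $p=|\mathcal FG|^2$ is a probability density. Also, $q=|\mathcal Fu_\xi|^2$ is the density of $\mathsf N(\xi,I/4)$. For every heavy $\xi$, Lemma A.1 gives

$$\int\sqrt{pq}\ge|\langle G,u_\xi\rangle|\ge\tau/2. \tag{A.4}$$

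⋆ *Evaluate the score.* In one dimension,

$$\psi_a(\omega):=\mathcal FH_a(\omega)=(-i)^aH_a(2\omega)\sqrt{2\varphi(2\omega)}.$$

Apply $\mathcal F$ entrywise in (A.1), and put $C_j=\mathcal FA_j\otimes\overline{\mathcal FA_j}$. Then

$$p(\omega)=C_1(\omega_1)\cdots C_d(\omega_d).$$

Each entry of $C_j$ is a Gaussian density times a polynomial of degree at most $2n$. Its integral, Gaussian convolutions, and derivatives have closed forms. These operations act on each factor separately. Thus the coordinate marginals of $p$, the density $p_t$, and the score $\nabla\log p_t$ are computable by polynomially many matrix operations.

⋆ *Draw a sample.* We sample the coordinates of $p$ in order. The functions $\psi_a$ are orthonormal. Each conditional density therefore has the form $\sum_{a,b\le n}Q_{ab}\psi_a\overline{\psi_b}$, with $Q\succeq0$ and $\operatorname{tr}Q=1$. It is bounded by

$$\sum_{a\le n}|\psi_a|^2\le e\sum_{a\ge0}\Big(\frac n{n+1}\Big)^a|\psi_a|^2.$$

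By Mehler's formula, the right side is $e(n+1)$ times the density of $\mathsf N(0,(2n+1)/4)$. Rejection sampling thus takes $O(n)$ expected trials per coordinate. Adding $\mathsf N(0,tI)$ noise gives a sample from $p_t$.

**• Step 4: cover all heavy frequencies.**

Let $\xi_1,\dots,\xi_k$ be heavy frequencies at pairwise distances greater than $2\sqrt{\log(2/\tau)}$. For $a\ne b$,

$$|\langle u_{\xi_a},u_{\xi_b}\rangle|=e^{-|\xi_a-\xi_b|^2/2}\le\tau^2/4.$$

Choose unit complex numbers $c_a$ that align the correlations with $F$. Then

$$k^2\tau^2\le\Big\|\sum_ac_au_{\xi_a}\Big\|^2\le k+k^2\tau^2/4,$$

so $k\le2/\tau^2$. Fix a maximal such family.

Run Lemma A.1 with failure probability $\delta/2$. By (A.4) and Lemma A.2, one draw of (4.1) is within $5\sqrt{\log(2/\tau)}$ of a given $\xi_a$ with probability at least $\tau^2/16$. After $\lceil16\tau^{-2}\log(4/(\tau^2\delta))\rceil$ independent draws, every $\xi_a$ is covered, except with probability $\delta/2$. Maximality and the triangle inequality give the radius $7\sqrt{\log(2/\tau)}$. □

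## B Proof of Theorem 5.1

### B.1 Two Helper Lemmas

The first lemma applies the decoder to a randomly chosen Gaussian window.

**Lemma B.1.** Let $\Omega$ be a random element that the learner can sample, and let $Z\sim\gamma$ be independent of it. Let $x_\Omega\in\mathbb R^d$, and let $F_\Omega$ be a function bounded by one that the learner can evaluate. Suppose $\sigma,\alpha\in(0,1]$, $|\zeta|\le R$, and

$$\big|\mathbb E\,F_\Omega(Z)e^{-i\zeta\cdot(x_\Omega+\sigma Z)}\big|\ge\alpha.$$

Using $\mathrm{poly}(d,R,1/\alpha,1/\delta)$ draws, evaluations, and operations, one can compute a list of size $\mathrm{poly}(1/\alpha,1/\delta)$. With probability at least $1-\delta$, it contains a vector within $7\sigma^{-1}\sqrt{\log(4/\alpha)}$ of $\zeta$.

*Proof.* The variable $|\mathbb E_ZF_\Omega(Z)e^{-i\sigma\zeta\cdot Z}|$ lies in $[0,1]$ and has mean at least $\alpha$. It is therefore at least $\alpha/2$ with probability at least $\alpha/2$. Draw $\lceil2\alpha^{-1}\log(2/\delta)\rceil$ copies of $\Omega$. Apply Theorem 4.1 to each $F_\Omega$, with threshold $\alpha/2$ and failure probability $\delta/2$. Divide all returned vectors by $\sigma$. □

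The second lemma replaces an unknown low frequency by a member of an explicit family.

**Lemma B.2.** Given $K,\rho>0$, set $m=\lceil3\rho^2K^2+2\log(8/\tau)\rceil$ and $N=(5d)^m$. There is an explicit family $\mathcal B$ of at most $N$ functions $\mathbb R^d\to[-1,1]$ with the following property. Let $V$ be $K$-sub-Gaussian, and let $Y$ be any complex random variable with $|Y|\le1$. If $|\mathbb E Ye^{-i\zeta\cdot V}|\ge\tau$ for some $|\zeta|\le\rho$, then $|\mathbb E Yb(V)|\ge1/N$ for some $b\in\mathcal B$.

*Proof.* Put $T=K\sqrt{2\log(8d/\tau)}$, so that $\Pr\{\|V\|_\infty>T\}\le\tau/4$. Let $\mathcal B$ consist of the monomials in $v/T$ of degree less than $m$, each multiplied by $\mathbb 1\{\|v\|_\infty\le T\}$. There are at most $(d+1)^m\le N$ of them.

Expand $e^{-i\zeta\cdot V}$ to degree $m-1$. Since $|x|^m/m!\le2^{-m}(e^{2x}+e^{-2x})$, the expected absolute remainder is at most

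$$\mathbb E|\zeta\cdot V|^m/m!\le2^{1-m}e^{2\rho^2K^2}\le\tau/4.$$

Hence the Taylor polynomial, multiplied by the indicator, has correlation at least $\tau/2$ with $Y$ in modulus. It is a linear combination of $\mathcal B$.

The choice of $m$ gives $\|\zeta\|_1^2T^2\le2d(m/3)(\log d+m/2)\le d^2m^2$. The coefficients of the combination therefore have total modulus at most $\sum_{j<m}(dm)^j/j!\le(ed)^m$. Some $b\in\mathcal B$ has correlation at least $(\tau/2)(ed)^{-m}$. This is at least $1/N$, because $\tau/2\ge e^{-m/2}$ and $e^{3/2}<5$. □

### B.2 Gaussian-Smoothed Distributions

Apply Lemma B.1 with $x_\Omega\sim\nu$, $\sigma=\kappa^{-1/2}$, and $F_\Omega(z)=F(x_\Omega+\sigma z)$. Taking $\zeta=\xi$, $\alpha=\tau$, and $\delta=1/2$ proves the claim under (S).

### B.3 Distributions with a Lipschitz Score

Fix a heavy frequency $\xi$, and put

$$\ell=\log(8/\tau),\qquad\rho_*=343\log(5d)\sqrt{\kappa\ell}.$$

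Suppose we are given a center $c$ and a radius $\rho\in[\rho_*,R]$ with $|\xi-c|\le\rho$. We will produce a list containing a center within $\sqrt{\rho_*\rho}$ of $\xi$.

- Step 1 separates the Langevin drift from the Gaussian displacement.
- Step 2 passes to a chain that the learner can simulate.
- Step 3 applies the decoder.
- Step 4 iterates the refinement.

**• Step 1: separate the drift.**

Since $s$ is $\kappa$-Lipschitz,

$$\log\mu(x+\lambda)\ge\log\mu(x)+\lambda\cdot s(x)-\kappa|\lambda|^2/2.$$

Exponentiating and integrating over $x$ shows that $s(X)$ is $\sqrt\kappa$-sub-Gaussian for $X\sim\mu$. In particular, $\mathbb E(w\cdot s(X))^2\le\kappa$ for every unit vector $w$.

Set $\sigma^2=\sqrt\ell/(\rho\sqrt\kappa)$. Since $\rho\ge\rho_*$, we have $\kappa\sigma^2\le1$. Consider the stationary Langevin diffusion

$$\mathrm dX_t=\tfrac12s(X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0\sim\mu,\quad t\in[0,\sigma^2].$$

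Let $N=(5d)^{\lceil5\ell\rceil}$, $n=8dN^2$, and $t_k=k\sigma^2/n$. Define

$$V=\frac{\sigma^2}{2n}\sum_{k=0}^{n-1}s(X_{t_k}).$$

Every $X_{t_k}$ has law $\mu$. By Jensen's inequality, $V$ is $K$-sub-Gaussian with $K=\sigma^2\sqrt\kappa$. Note that $\rho^2K^2=\ell$.

Write $\zeta=\xi-c$ and $F_c(x)=F(x)e^{-ic\cdot x}$. The variable $Y=F_c(X_{\sigma^2})e^{-i\zeta\cdot(X_{\sigma^2}-V)}$ satisfies

$$|\mathbb E Ye^{-i\zeta\cdot V}|=|\mathbb E_\mu F(X)e^{-i\xi\cdot X}|\ge\tau.$$

Lemma B.2 applies with $m=\lceil5\ell\rceil$. It yields $b\in\mathcal B$ with

$$\big|\mathbb E\,F_c(X_{\sigma^2})\,b(V)\,e^{-i\zeta\cdot(X_{\sigma^2}-V)}\big|\ge1/N. \tag{B.1}$$

**• Step 2: discretize the trajectory.**

Consider the Euler chain

$$\widetilde X_0=X_0,\qquad\widetilde X_{k+1}=\widetilde X_k+\frac{\sigma^2}{2n}s(\widetilde X_k)+W_{t_{k+1}}-W_{t_k}.$$

Let $P$ and $\widetilde P$ be the laws of $(X_{t_k})_{k\le n}$ and $(\widetilde X_k)_{k\le n}$. The drift is globally Lipschitz, so Girsanov's theorem and data processing give

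$$\mathrm{KL}(P\|\widetilde P)\le\frac18\sum_{k<n}\int_{t_k}^{t_{k+1}}\mathbb E|s(X_t)-s(X_{t_k})|^2\,\mathrm dt.$$

For $0\le t\le\sigma^2/n$, stationarity gives

$$\mathbb E|X_t-X_0|^2\le t^2\kappa d/2+2td\le3d\sigma^2/n.$$

Hence $\mathrm{KL}(P\|\widetilde P)\le\kappa^2\sigma^4d/n\le d/n$. By Pinsker's inequality, the total variation distance is at most $1/(4N)$.

Define $\widetilde V$ from the Euler chain by the same formula as $V$. The integrand in (B.1) is a function of the grid values and is bounded by one. Replacing $P$ by $\widetilde P$ therefore changes its expectation by at most $1/(2N)$. For the Euler chain, the identity $\widetilde X_n-\widetilde V=X_0+W_{\sigma^2}$ is exact. Thus

$$\big|\mathbb E\,F_c(\widetilde X_n)\,b(\widetilde V)\,e^{-i\zeta\cdot(X_0+W_{\sigma^2})}\big|\ge1/(2N). \tag{B.2}$$

**• Step 3: decode the Gaussian displacement.**

Let $Z=W_{\sigma^2}/\sigma$. Let $\Omega$ consist of $X_0$ and the Brownian bridge values $W_{t_k}-(k/n)W_{\sigma^2}$ for $k\le n$. Then $Z\sim\gamma$ is independent of $\Omega$, and the chain is a deterministic function of $(\Omega,Z)$. Define

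$$F_\Omega(z)=F_c\big(\widetilde X_n(\Omega,z)\big)\,b\big(\widetilde V(\Omega,z)\big),\qquad x_\Omega=X_0.$$

One evaluation of $F_\Omega$ takes $n$ score evaluations and one query to $F$.

By (B.2), Lemma B.1 applies with $\alpha=1/(2N)$. Run it for every $b\in\mathcal B$, and add $c$ to the returned vectors. We have $\log(8N)\le7\ell\log(5d)$. With probability at least $1-\delta$, the distance from $\xi$ to the resulting list is therefore at most

$$\frac{7\sqrt{\log(8N)}}\sigma\le\Big(343\,\ell\log(5d)\,\frac{\rho\sqrt\kappa}{\sqrt\ell}\Big)^{1/2}=\sqrt{\rho_*\rho}. \tag{B.3}$$

The list has size $\mathrm{poly}(N,1/\delta)$ and takes time $\mathrm{poly}(R,N,1/\delta)$ to compute. These two bounds hold whether or not $c$ is close to $\xi$.

**• Step 4: iterate.**

Start from the list $\{0\}$ and the radius $\rho_0=R$. If $R\le2\rho_*$, we are done. Otherwise, while $\rho_j>2\rho_*$, refine every center in the current list and set $\rho_{j+1}=\sqrt{\rho_*\rho_j}$. Since $\rho_j/\rho_*=(R/\rho_*)^{2^{-j}}$, the number of rounds is $J=O(\log\log(16R))$.

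Take $\delta=1/(2J)$. In each round, we need the refinement to succeed for only one center within $\rho_j$ of $\xi$. With probability at least $1/2$, the final list contains a center within $2\rho_*$ of $\xi$. The total time is

$$\mathrm{poly}(R)(NJ)^{O(J)}=\mathrm{poly}(R)\,d^{O(\log(1/\tau)\log\log(16R))}.\qquad\square$$

## C Proofs of Theorem 5.2 and Corollary 5.3

### C.1 Proof of Theorem 5.2

Set $\tau=\epsilon/(12B)$. All expectations in this section are under $\mu$.

- Step 1 turns a heavy frequency into an explicit correlated function.
- Step 2 removes all heavy frequencies from the residual.
- Step 3 compares the losses.

**• Step 1: find a correlated function.**

Given queries to $F:\mathbb R^d\to[-1,1]$, we construct a list of real *test functions* $v$ with $\mathbb Ev^2\le1$. If $\mathrm{Heavy}_\mu(F;\tau,R)$ is nonempty, then with probability at least $1/2$ some test will satisfy

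$$\mathbb E Fv\ge\theta, \tag{C.1}$$

where $\theta\le\tau/2$ is a known threshold.

Under (G), apply Lemma A.1 and take $\pm\operatorname{Re}G$ and $\pm\operatorname{Im}G$. Then (C.1) holds with $\theta=\tau/4$.

Under (S) or (L), apply Theorem 5.1. Let $\mathcal B$ and $N$ be given by Lemma B.2, with $K=1$ and the radius $\rho$ of that theorem. Take the real and imaginary parts of $\pm e^{-ic\cdot x}b(x)$, for all listed centers $c$ and all $b\in\mathcal B$. Suppose $c$ is within $\rho$ of a heavy frequency $\xi$. Apply Lemma B.2 with $V=X$, $Y=F(X)e^{-ic\cdot X}$, and $\zeta=\xi-c$. This gives (C.1) with $\theta=1/(2N)$.

Here $N=d^{O(\kappa\Lambda)}$ under (S), and $N=d^{O(\kappa\Lambda\log^2d)}$ under (L). In all three models, $1/\theta$, the list size, and the construction time are bounded as in (5.2). Every test can be evaluated within the same bound and without oracles.

**• Step 2: update the predictor.**

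Start from $h=0$. In each round, put $F=(f-h)/2$ and proceed as follows.

1. Run Step 1 independently $O(\log(1/\theta))$ times and merge the lists. Add the tests $-h$ and $-\mathrm{sign}\,h$, where $\mathrm{sign}\,0=1$.
2. Estimate $\mathbb EFv$ to accuracy $\theta/4$ for every test, using fresh samples.
3. If some test $v$ has estimate at least $3\theta/4$, replace $h$ by $h+\theta v$ clipped to $[-1,1]$. Otherwise, stop.

Each variable $Fv$ has second moment at most one. The failure probability of a round can therefore be made at most $\theta^2/20$, at cost polynomial in the list size and $1/\theta$.

When the estimates are accurate, an update has $\mathbb E(f-h)v\ge\theta$. Clipping cannot increase the distance to $f$. The squared loss thus decreases by at least $2\theta^2-\theta^2=\theta^2$. It is initially at most one, so at most $\theta^{-2}+1$ rounds are needed, and we stop after that many in any case.

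With probability at least $9/10$, no round fails. The total time is bounded as in (5.2).

**• Step 3: compare the losses.**

On this event, every test in the last round has $\mathbb EFv<\theta$. By Step 1, $F$ has no heavy frequency. Hence (3.1) gives, for every $g\in\mathcal C(B,R,\epsilon)$,

$$|\mathbb E(f-h)g|\le2B\tau+\epsilon/4.$$

The two added tests give $\mathbb E(f-h)h\ge-\tau$ and $\mathbb E(f-h)\,\mathrm{sign}\,h\ge-\tau$. Note that $\tau+2B\tau+\epsilon/4\le\epsilon/2$. Therefore

$$\mathbb E(f-g)^2\ge\mathbb E(f-h)^2+2\,\mathbb E(f-h)(h-g)\ge\mathbb E(f-h)^2-\epsilon.$$

If $f$ and $g$ take values in $\{\pm1\}$, then

$$\mathbb Ef\,\mathrm{sign}\,h\ge\mathbb E|h|-\tau\ge\mathbb Ehg-\tau\ge\mathbb Efg-\epsilon/2.$$

The classification bound follows from $\mu(g\ne f)=(1-\mathbb Efg)/2$. □

### C.2 Proof of Corollary 5.3

By Theorem 5.2, it suffices to place each class in $\mathcal C(B,R,\epsilon)$ with

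$$R=\mathrm{poly}(r\Gamma/\epsilon),\qquad B=(r\Gamma/\epsilon)^{O(r)}. \tag{C.2}$$

⋆ *Multi-index models.* Let $Y=UX$, so that $\mathbb E|Y|^2\le r$. For $T\ge1$, define

$$\phi_T(y)=\phi(y)\min\{1,(2-|y|/T)_+\}.$$

This function is supported in $\{|y|\le2T\}$, is bounded by $3\Gamma T$, and is $4\Gamma$-Lipschitz. Moreover,

$$\mathbb E|\phi(Y)-\phi_T(Y)|\le2\Gamma\,\mathbb E\big[|Y|\mathbb 1\{|Y|>T\}\big]\le2\Gamma r/T.$$

Let $k$ be the probability density on $\mathbb R$ proportional to $(\sin(y/4)/y)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Convolving $\phi_T$ with $\prod_{j\le r}Tk(Ty_j)$ changes it uniformly by $O(\Gamma r/T)$. By Fourier inversion, the result is a superposition of frequencies in $[-T,T]^r$ with total mass at most

$$(T/\pi)^r\int|\phi_T|\le3\Gamma T(2T^2)^r.$$

After composition with $U$, all frequencies have norm at most $\sqrt r\,T$. Taking $T$ to be a large constant multiple of $r\Gamma/\epsilon$ proves (C.2).

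⋆ *Two-layer networks.* Apply the preceding construction to each unit, with $r=1$, Lipschitz constant one, and accuracy $\epsilon/\Gamma$. Sum the resulting measures with weights $a_j$. The error and the Fourier mass are each multiplied by at most $\sum_j|a_j|\le\Gamma$, regardless of the width.

⋆ *Functions of halfspaces.* For a unit vector $w$, a threshold $b$, and $a>0$, we have

$$\mu\{|w\cdot X-b|<a\}\le a\sqrt\kappa. \tag{C.3}$$

Under (G) or (S), this follows from the bound $\sqrt{\kappa/(2\pi)}$ on the density of $w\cdot X$. Under (L), let $\psi(x)$ be $(w\cdot x-b)/a$ clipped to $[-1,1]$. Integration by parts gives

$$a^{-1}\mu\{|w\cdot X-b|<a\}=\mathbb E\,w\cdot\nabla\psi=-\mathbb E\,\psi\,(w\cdot s)\le\sqrt\kappa.$$

Replace each of the $r$ halfspaces by its ramp $\psi$, and replace the outer Boolean function by its multilinear extension. The result is bounded by one, depends on at most $r$ orthonormal projections, and is $(r/a)$-Lipschitz. By (C.3), its $L^1(\mu)$ distance from the original function is at most $2ra\sqrt\kappa$. Choose $a=\epsilon/(32r\sqrt\kappa)$ and apply the multi-index construction with accuracy $\epsilon/2$. This proves (C.2) with $\Gamma=\kappa$. □
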